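\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent{\it #1.\,}}{\hfill$\blacksquare$\par\smallskip}

\newcommand{\R}{\mathbb R}
\newcommand{\Hinf}{{\mathbb H_\infty}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Separable Lyapunov Norms for Block Diagonally Dominant Matrices and Order-Optimal $L_p$ Gain Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix with a Hurwitz comparison matrix has a weighted $\ell_p$ norm as a Lyapunov function for every $1\le p\le\infty$. For block partitioned matrices, Sootla, Zheng and Papachristodoulou defined a comparison matrix through $\Hinf$ norms and recovered the case $p=2$. We ask whether their condition yields Lyapunov functions that are $\ell_p$ sums of norms of the blocks for other $p$. In general it does not, and we determine, up to absolute constants, the worst-case factor by which the dominance must be strengthened. For arbitrarily many blocks of size at most $k$, this factor is $(k\min\{k,\bar p\})^{|1/p-1/2|}$, where $\bar p$ is the larger of $p$ and its conjugate exponent. For $p=1$ and $p=\infty$ it lies between $2k-3$ and $2k$. The main step is to show that the same expression gives, up to absolute constants, the largest ratio of the $L_p$ gain to the $\Hinf$ norm among stable, strictly proper systems of order at most $k$.
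\end{abstract}

\section{Introduction}
A stable positive linear system has three kinds of separable Lyapunov functions: a weighted sum of the moduli of the states, a weighted maximum of them, and a diagonal quadratic form~\cite{rantzer,dirr}. These correspond to weighted $\ell_1$, $\ell_\infty$ and $\ell_2$ norms. Every other exponent can be used too, and the same is true for scaled diagonally dominant matrices with a negative diagonal~\cite{pastravanu}. The exponent matters in large networks. For instance, a max-separable function gives an invariant set that is a product of local sets, so that each subsystem can be monitored on its own.

Sootla, Zheng and Papachristodoulou~\cite{szp17} extended scaled diagonal dominance to block partitioned matrices by measuring each diagonal block through the $\Hinf$ norm of its resolvent. They proved that the quadratic certificate carries over: if their comparison matrix is Hurwitz, then the Lyapunov inequality has a block-diagonal solution. A refined comparison matrix and $\Hinf$ performance were treated in~\cite{szp20}. There it is also remarked that other induced norms could be put into the comparison matrix, but that they are hard to compute.

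Here we keep the $\Hinf$ comparison matrix and ask what becomes of the other certificates. It turns out that a margin of dominance is needed, which depends on the size $k$ of the blocks but not on their number. For fixed $1<p<\infty$ the worst-case margin grows like $k^\theta$, where $\theta=|1/p-1/2|$, and so more slowly than $\sqrt k$. For sum- and max-separable norms it is $2k+O(1)$. We find its order uniformly in $k$ and $p$, which shows that linear growth sets in only when $p$ or its conjugate is of order $k$.

The problem reduces to comparing the $L_p$ gain of a stable, strictly proper system of order $k$ with its $\Hinf$ norm. For $p=1,\infty$ the ratio is at most $2k$, a classical fact~\cite{boyd,glover}, and interpolation gives $(2k)^{2\theta}$ in general. For scalar systems and fixed $1<p<\infty$, the better bound $C_{p,\varepsilon}k^{\theta+\varepsilon}$ follows by combining Spijker's arc length lemma~\cite{spijker} with the multiplier theorem in~\cite{crs}. The exponent $\theta$ is also familiar from multi-frequency Calder\'on--Zygmund theory~\cite{not,bernicot}. Our bound has no $\varepsilon$, allows any number of inputs and outputs, and has the optimal joint dependence on $k$ and $p$. We are not aware of an earlier estimate with this last property, even for scalar systems.

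The proof starts from an idea of Nazarov, Oberlin and Thiele~\cite{not}, which rests on an averaging argument of Borwein and Erd\'elyi~\cite{be}. In control terms, a short pulse is replaced by an input of small energy that produces the same state. Applied directly, this charges for all $k$ modes at every amplitude level. The new step is to allow an error in the state, so that a level is charged only for the modes that are active between two time scales. The charges then telescope.

Section~\ref{s:prel} collects background and states the problem. The gain bound is derived in Subsection~\ref{ss:gain}, separable norms are constructed in Subsection~\ref{ss:con}, and the margin is determined in Subsection~\ref{ss:margin}. Sections~\ref{s:ex} and~\ref{s:con} contain examples and conclusions. Two auxiliary proofs are deferred to the Appendix.

\emph{Notation.} We write $|x|$ for the Euclidean norm, $\|X\|$ and $\|X\|_F$ for the spectral and Frobenius norms, and $X^*$ for the conjugate transpose. Transfer functions are real rational, their order is the McMillan degree, and $\imath^2=-1$. A stable $G$ acts on signals on $\R$ by causal convolution, and $\gamma_p(G)$ is its gain on real signals with the norm $\|u\|_{L_p}=\|\,|u|\,\|_{L_p(\R)}$. For $1\le p\le\infty$ with conjugate exponent $p'$ we put
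\[
\bar p=\max\{p,p'\},\qquad \theta=|1/p-1/2|,\qquad \Lambda_p(k)=k\min\{k,\bar p\}.
\]
For an interval $J$ of length $|J|$, the concentric interval of length $a|J|$ is $aJ$. The signs $\lesssim$ and $\gtrsim$ hide absolute constants only.

\section{Preliminaries and Problem Formulation}\label{s:prel}
We need the following property of Metzler matrices, that is, matrices with nonnegative off-diagonal entries.

\begin{prop}[see~\cite{rantzer}]\label{p:metzler}
For a Metzler matrix $X$ the following are equivalent: $X$ is Hurwitz; $Xd<0$ for some vector $d>0$; $X^*e<0$ for some vector $e>0$. In this case $-X^{-1}$ is entrywise nonnegative.
\end{prop}

Consider $\dot x=Ax$ and a partition $\alpha=\{k_1,\dots,k_n\}$, so that $x$ has blocks $x_i\in\R^{k_i}$ and $A$ has blocks $A_{ij}\in\R^{k_i\times k_j}$.

\begin{defn}
The \emph{comparison matrix with margin} $\mu>0$ is the $n\times n$ matrix $\cM^\alpha_\mu(A)$ with entries
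\[
-\|(sI-A_{ii})^{-1}\|_\Hinf^{-1}\quad\text{if } i=j,\qquad \mu\|A_{ij}\|\quad\text{if } i\ne j.
\]
The $i$th diagonal entry is taken to be zero if $A_{ii}$ is not Hurwitz.
\end{defn}

For $\mu=1$ this is the matrix $\cM^\alpha(A)$ of~\cite{szp17}. If $\cM^\alpha_\mu(A)$ is Hurwitz, then by Proposition~\ref{p:metzler} so are all the $A_{ii}$ and all comparison matrices with a smaller margin.

\begin{defn}
The matrix $A$ is \emph{$(\alpha,p)$-stable} if there are norms $\|\cdot\|_{(i)}$ on $\R^{k_i}$ and $\varepsilon>0$ such that
\[
V(x)=\bigl\|\bigl(\|x_1\|_{(1)},\dots,\|x_n\|_{(n)}\bigr)\bigr\|_{\ell_p}
\]
satisfies $V(\ee^{At}x)\le \ee^{-\varepsilon t}V(x)$ for all $x$ and $t\ge0$.
\end{defn}

The local norms are arbitrary; they need not be quadratic or polyhedral. Our object of study is the following number.

\begin{defn}
The \emph{margin} $\mu_p(k)$ is the infimum of all $\mu>0$ with this property: for every $n$ and every partition with $\max_ik_i\le k$, each $A$ with a Hurwitz $\cM^\alpha_\mu(A)$ is $(\alpha,p)$-stable.
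\end{defn}

The singular matrix $\left(\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right)$ shows that $\mu_p(k)\ge1$, and the results of~\cite{szp17} give $\mu_2(k)=1$. Passing to the dual norm of $V$, we see that $A$ is $(\alpha,p)$-stable if and only if $A^*$ is $(\alpha,p')$-stable. Since $\cM^\alpha_\mu(A^*)=\cM^\alpha_\mu(A)^*$, we have $\mu_p(k)=\mu_{p'}(k)$. Likewise, $\gamma_p(G)$ is the $L_{p'}$ gain of the transposed system. It is therefore enough to treat $1\le p\le2$.

We also use a standard normalisation of a realisation.

\begin{prop}\label{p:normal}
Let $G$ be stable and strictly proper of order $k$, with $\|G\|_\Hinf\le1$. There is a $k$-dimensional realisation $G(s)=H(sI-F)^{-1}B$ in which $E_t=\ee^{Ft}$ satisfies, for all $t\ge0$ and all $x$,
\begin{equation}\label{e:normal}
W_t:=\int_0^tE_\tau BB^*E_\tau^*\,d\tau=I-E_tE_t^*,\qquad \|E_t\|\le1,\qquad \int_0^\infty|HE_\tau x|^2d\tau\le|x|^2 .
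\end{equation}
Moreover, $\gamma_1(G)\le\int_0^\infty\|HE_tB\|\,dt\le2k$.
\end{prop}
\begin{pf}
Take a minimal realisation with controllability Gramian $I$. Then $F+F^*=-BB^*$, which gives the first two claims. The input $B^*E_{-t}^*x$ on $t<0$ has $L_2$ norm $|x|$ and produces the state $x$ at time zero, which gives the third. Finally,
\[
\int_0^\infty\|HE_tB\|\,dt\le2\int_0^\infty\|HE_t\|_F\|E_tB\|_F\,dt\le2k
\]
by the Cauchy--Schwarz inequality.
\end{pf}

Lastly, let $Mf(t)$ be the supremum of the averages of $|f|$ over the intervals containing $t$. We use the standard facts that $|f|\le Mf$ almost everywhere and that $\{Mf>\lambda\}$ is an open set with
\begin{equation}\label{e:weak}
|\{Mf>\lambda\}|\le2\|f\|_{L_1}/\lambda .
\end{equation}

\section{Separable Norms under Block Diagonal Dominance}
\subsection{$L_p$ Gains of Systems of a Given Order}\label{ss:gain}
In Propositions~\ref{p:replace}--\ref{p:interp}, the system $G$ is as in Proposition~\ref{p:normal} and signals may be complex. The function
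\[
\nu(t)=\tr W_t=k-\|E_t\|_F^2
\]
is nondecreasing with values in $[0,k]$. It can be thought of as the number of modes that have decayed by time $t$. We begin with the replacement of a pulse.

\begin{prop}\label{p:replace}
Let $f\in L_1$ be supported in an interval $J$ of length $\ell$, let $t_J$ be the right end of $3J$, and let $q\ge2$ be an integer. There are $g\in L_2$ supported in $3J$ and a state $r$ such that $(Gf)(t)=(Gg)(t)+HE_{t-t_J}r$ for $t\ge t_J$, and
\begin{equation}\label{e:replace}
\|g\|_{L_2}^2+q|r|^2\le\frac8\ell\bigl(\nu(q\ell)-\nu(\ell/2)\bigr)\|f\|_{L_1}^2 .
\end{equation}
\end{prop}
\begin{pf}
Put $Z=(W_\ell+I/q)^{-1}$, $\Delta=W_\ell-W_{\ell/2}$ and $\kappa=\tr(Z\Delta)$. As $\kappa=\int_{\ell/2}^\ell\|Z^{1/2}E_\tau B\|_F^2\,d\tau$, we can fix $\tau\in[\ell/2,\ell]$ with $\|Z^{1/2}E_\tau B\|^2\le2\kappa/\ell$. For $s\in J$ let
\[
x_s=E_\tau Bf(s),\qquad g_s(t)=\one_{[s+\tau-\ell,\,s+\tau]}(t)\,B^*E^*_{s+\tau-t}Zx_s,\qquad r_s=E_{t_J-s-\tau}Zx_s/q .
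\]
The input $g_s$ is supported in $3J$ and produces the state $W_\ell Zx_s=x_s-Zx_s/q$ at time $s+\tau$. At time $t_J$ this state has become $E_{t_J-s}Bf(s)-r_s$. Hence $g=\int_Jg_s\,ds$ and $r=\int_Jr_s\,ds$ satisfy the required identity. Furthermore,
\[
\|g_s\|_{L_2}^2+q|r_s|^2\le x_s^*Z(W_\ell+I/q)Zx_s=x_s^*Zx_s\le2\kappa|f(s)|^2/\ell ,
\]
so by Minkowski's inequality the left side of~\eqref{e:replace} is at most $2\kappa\|f\|_{L_1}^2/\ell$.

It remains to bound $\kappa$. In an orthonormal eigenbasis of $W_\ell$, with eigenvalues $w_i\in[0,1]$, we have $\kappa=\sum_i\Delta_{ii}/(w_i+1/q)$ and $0\le\Delta_{ii}\le w_i$. The terms with $w_i\ge1/2$ add up to at most $2\tr\Delta=2(\nu(\ell)-\nu(\ell/2))$. For $w<1/2$,
\[
\frac{w}{w+1/q}\le\frac{2(q-1)w}{1+(q-1)w}\le2\bigl(1-(1-w)^{q-1}\bigr)\le4\bigl((1-w)-(1-w)^q\bigr).
\]
The numbers $1-w_i$ are the squared singular values of $E_\ell$. H\"older's inequality for Schatten norms gives $\|E_\ell^q\|_F^2\le\sum_i(1-w_i)^q$, and therefore
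\[
\sum_i\bigl((1-w_i)-(1-w_i)^q\bigr)\le\|E_\ell\|_F^2-\|E_{q\ell}\|_F^2=\nu(q\ell)-\nu(\ell).
\]
All terms of this sum are nonnegative, so $\kappa\le4(\nu(q\ell)-\nu(\ell/2))$.
\end{pf}

The next inequality is the core of the paper. It controls all amplitude levels at once with a single factor $k$.

\begin{prop}\label{p:weighted}
For every bounded, compactly supported $f\ne0$,
\begin{equation}\label{e:weighted}
\int_\R\frac{|Gf|^2}{Mf}\,dt\lesssim k\,\|f\|_{L_1}.
\end{equation}
\end{prop}
\begin{pf}
\emph{Step 1: Whitney intervals.} For $m\in\mathbb Z$ let $\Omega_m=\{Mf>2^m\}$, a bounded open set. Let $\cW_m$ consist of the maximal half-open dyadic intervals $Q$ with $5Q\subset\Omega_m$. These partition $\Omega_m$, and each $J\in\cW_{m+1}$ lies in exactly one $Q\in\cW_m$. By maximality $11Q$ meets $\R\setminus\Omega_m$, so
\begin{equation}\label{e:whitney}
\int_Q|f|\le11\cdot2^m|Q|,\qquad |Q|\le\operatorname{dist}(t,\R\setminus\Omega_m)\le7|Q|\quad\text{for } t\in3Q .
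\end{equation}
For a given $t$ the second property leaves at most three values of $|Q|$. Thus no point lies in more than nine of the intervals $3Q$, $Q\in\cW_m$.

\emph{Step 2: splitting the output.} Put
\[
y_m=\sum_{Q\in\cW_m}\one_{3Q}\,G(f\one_Q),\qquad z_m=y_m-y_{m+1}.
\]
The series converges absolutely at each point, as the impulse response is bounded. For large $m$ the set $\Omega_m$ is empty and $y_m=0$. As $m\to-\infty$ the sets $\Omega_m$ increase to $\R$, so by~\eqref{e:whitney} the intervals $Q$ meeting the support of $f$ become uniformly long. For each $t$ we then have $y_m(t)=(Gf)(t)$ eventually. Hence $Gf=\sum_mz_m$. Since $z_m$ vanishes outside $\Omega_m$, the Cauchy--Schwarz inequality gives $|Gf|^2\le2Mf\sum_m2^{-m}|z_m|^2$. It now suffices to prove
\begin{equation}\label{e:goal}
\sum_m2^{-m}\|z_m\|_{L_2}^2\lesssim k\|f\|_{L_1}.
\end{equation}

\emph{Step 3: one interval.} We have $z_m=\sum_{Q\in\cW_m}z_{m,Q}$, where
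\[
z_{m,Q}=\one_{3Q}\Bigl(G(f\one_{Q\setminus\Omega_{m+1}})+\sum_J\one_{\R\setminus3J}\,G(f\one_J)\Bigr)
\]
and $J$ runs over the members of $\cW_{m+1}$ contained in $Q$. By Step~1, $\|z_m\|_{L_2}^2\le9\sum_Q\|z_{m,Q}\|_{L_2}^2$. If $Q\in\cW_{m+1}$, then $z_{m,Q}=0$. Otherwise each $q_J=|Q|/|J|$ is an integer not less than $2$, and $\sum_J1/q_J\le1$. Apply Proposition~\ref{p:replace} to $f\one_J$ with $q=q_J$ to obtain $g_J$ and $r_J$. By causality,
\[
\one_{\R\setminus3J}\,G(f\one_J)=Gg_J-\one_{3J}\,Gg_J+\rho_J,\qquad \rho_J(t)=\one_{\{t\ge t_J\}}HE_{t-t_J}r_J .
\]
The intervals $3J$ overlap at most nine times and $G$ is a contraction on $L_2$. Hence both $\sum_JGg_J$ and $\sum_J\one_{3J}Gg_J$ have squared $L_2$ norm at most $9\sum_J\|g_J\|_{L_2}^2$. By~\eqref{e:normal},
\[
\Bigl\|\sum_J\rho_J\Bigr\|_{L_2}^2\le\Bigl(\sum_J|r_J|\Bigr)^2\le\sum_Jq_J|r_J|^2 .
\]
Now use~\eqref{e:replace}, the bound $\int_J|f|\le11\cdot2^{m+1}|J|$, and $|f|\le2^{m+1}$ almost everywhere outside $\Omega_{m+1}$. We get
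\begin{equation}\label{e:one}
2^{-m}\|z_{m,Q}\|_{L_2}^2\lesssim\int_{Q\setminus\Omega_{m+1}}|f|+\sum_{J\subsetneq Q}\bigl(\nu(|Q|)-\nu(|J|/2)\bigr)\int_J|f| .
\end{equation}

\emph{Step 4: telescoping.} Sum~\eqref{e:one} over $m$ and $Q$. The first terms add up to $\|f\|_{L_1}$. For the others, fix a point $s$. The pairs $(Q,J)$ with $s\in J\subsetneq Q$ are consecutive members of a strictly decreasing chain $\cdots\supsetneq Q_j\supsetneq Q_{j+1}\supsetneq\cdots$ of dyadic intervals, and each pair occurs once. As $|Q_{j+2}|\le|Q_{j+1}|/2$, the ranges $(|Q_{j+1}|/2,|Q_j|]$ with $j$ of the same parity are disjoint. The total coefficient of $|f(s)|$ is therefore at most $2k$, which proves~\eqref{e:goal}.
\end{pf}

The following two statements are proved in the Appendix. The first follows from~\eqref{e:weighted} by an interpolation argument. The second combines time scales with frequencies.

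\begin{prop}\label{p:interp}
For $1<p\le3/2$ we have $\|Gu\|_{L_p}\lesssim(kp')^\theta\|u\|_{L_p}$.
\end{prop}

\begin{prop}\label{p:lower}
For every $k\ge1$ and $1\le p\le2$ there is a stable, strictly proper, scalar $G\ne0$ of order at most $k$ with $\gamma_p(G)\gtrsim\Lambda_p(k)^\theta\|G\|_\Hinf$.
\end{prop}

\begin{thm}\label{t:gain}
There is an absolute constant $C\ge1$ such that, for all $k\ge1$ and $1\le p\le\infty$, every stable, strictly proper transfer matrix $G$ of order at most $k$ satisfies
\[
\gamma_p(G)\le\bigl(C\Lambda_p(k)\bigr)^\theta\,\|G\|_\Hinf ,
\]
and some nonzero scalar $G$ of this kind satisfies $\gamma_p(G)\ge C^{-1}\Lambda_p(k)^\theta\|G\|_\Hinf$.
\end{thm}
\begin{pf}
By duality and scaling let $p\le2$ and $\|G\|_\Hinf=1$. Let $C_1\ge1$ be the constant in Proposition~\ref{p:interp}. For $1<p\le3/2$ we have $\theta\ge1/6$, so $\gamma_p(G)\le(C_1^6kp')^\theta$. For $3/2\le p\le2$, the Riesz--Thorin theorem for vector-valued signals, applied between $3/2$ and $2$, gives $\gamma_p(G)\le(3C_1^6k)^\theta$. Applied between $1$ and $2$ with Proposition~\ref{p:normal}, it gives $\gamma_p(G)\le(4k^2)^\theta$ for all $1\le p\le2$. Together these prove the upper bound. The lower bound is Proposition~\ref{p:lower}.
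\end{pf}

\subsection{Construction of Separable Lyapunov Norms}\label{ss:con}
Gain bounds are turned into Lyapunov norms by a small-gain argument with Willems' available storage~\cite{willems}. The weights $e_id_i^{1-p}$ below reduce for $p=2$ to the ratios $e_i/d_i$ used in~\cite{szp17}.

\begin{prop}\label{p:suff}
Let $1\le p<\infty$ and let all $A_{ii}$ be Hurwitz. Put $K_{ii}=0$ and $K_{ij}=\gamma_p((sI-A_{ii})^{-1}A_{ij})$ for $i\ne j$. If $K-I$ is Hurwitz, then $A$ is $(\alpha,p)$-stable.
\end{prop}
\begin{pf}
By Proposition~\ref{p:metzler} there are $d,e>0$ and $0<\beta<1$ with $Kd\le\beta d$ and $K^*e\le\beta e$. For inputs $u_j\in L_p(0,\infty)$ consider $\dot z=A_{ii}z+\sum_{j\ne i}A_{ij}u_j$ with $z(0)=z_0$, and define
\[
S_i(z_0)=\sup_u\bigl(\|z\|_{L_p}^p-U^p\bigr),\qquad U^p=d_i^{p-1}\sum_{j\ne i}K_{ij}d_j^{1-p}\|u_j\|_{L_p}^p .
\]
By H\"older's inequality the forced response has norm at most $\sum_jK_{ij}\|u_j\|_{L_p}\le\beta^{1/p'}U$. If $a$ is the norm of the free response, then $S_i(z_0)\le\sup_{U\ge0}\bigl((a+\beta^{1/p'}U)^p-U^p\bigr)$, which is finite both for $p=1$ and for $p>1$. The function $S_i$ is a supremum of convex functions. It is even and homogeneous of degree $p$, and $u=0$ shows that it is positive for $z_0\ne0$. Hence $S_i^{1/p}$ is a norm.

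Along a solution of $\dot x=Ax$, use $u_j=x_j$ on a short interval followed by an arbitrary input. This gives, almost everywhere,
\[
\frac{d}{dt}S_i(x_i)\le-|x_i|^p+d_i^{p-1}\sum_jK_{ij}d_j^{1-p}|x_j|^p .
\]
For $V^p=\sum_ie_id_i^{1-p}S_i(x_i)$ we obtain $\frac d{dt}V^p\le-(1-\beta)\sum_ie_id_i^{1-p}|x_i|^p$. By equivalence of norms, the right side is at most $-p\varepsilon V^p$ for some $\varepsilon>0$.
\end{pf}

\subsection{The Worst-Case Margin}\label{ss:margin}
For a lower bound we must exclude all choices of the local norms. A ring of three identical blocks is enough. Given a Hurwitz matrix $F$ and nonzero vectors $b,c$, let
\begin{equation}\label{e:ring}
A=\begin{pmatrix}F&0&bc^*\\ bc^*&F&0\\ 0&bc^*&F\end{pmatrix},
\end{equation}
with the partition $\alpha$ shown.

\begin{prop}\label{p:ring}
Let $1\le p<\infty$ and $\gamma=\gamma_p(c^*(sI-F)^{-1}b)$. If the matrix~\eqref{e:ring} is $(\alpha,p)$-stable, then $\gamma\le2$. If also $p=1$, then $\gamma\le1$.
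\end{prop}
\begin{pf}
Put $V_i=\|\cdot\|_{(i)}^p$, with indices taken modulo $3$. Convexity and the decay of $V$ give
\begin{equation}\label{e:sub}
\sum_i\xi_i^*(Fx_i+bc^*x_{i-1})\le-p\varepsilon\sum_iV_i(x_i)
\end{equation}
for all $x$ and all subgradients $\xi_i\in\partial V_i(x_i)$. For a block that is set to zero we take $\xi_i=0$. Keeping one block in~\eqref{e:sub} shows that
\[
\eta_i=\inf\{-\xi^*Fz:\ |c^*z|=1,\ \xi\in\partial V_i(z)\}
\]
is positive and, by homogeneity, that $\xi^*Fz\le-\eta_i|c^*z|^p$ for all $z$ and $\xi\in\partial V_i(z)$.

Next let $\lambda>1$ and $u\in\R$. Take $x_i=z$ and $x_{i+1}=0$ in~\eqref{e:sub}, and optimise over $x_{i-1}$ and $\xi_{i-1}$ subject to $c^*x_{i-1}=\lambda u$. This gives $\xi^*(Fz+\lambda bu)\le\eta_{i-1}\lambda^p|u|^p$. A convex combination of the two inequalities is
\[
\xi^*(Fz+bu)\le\lambda^{p-1}\eta_{i-1}|u|^p-(1-1/\lambda)\eta_i|c^*z|^p .
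\]
Along a solution of $\dot z=Fz+bu$, the left side is almost everywhere the derivative of the locally absolutely continuous function $V_i(z(t))$. Integrating from the zero state gives $\gamma^p\le\frac{\lambda^p}{\lambda-1}\,\eta_{i-1}/\eta_i$. Multiplying these inequalities around the ring, we find $\gamma^p\le\lambda^p/(\lambda-1)$. Take $\lambda=2$, or let $\lambda\to\infty$ if $p=1$.
\end{pf}

The comparison matrix involves the whole resolvent of $F$, whereas Proposition~\ref{p:ring} involves one scalar channel. A scaling removes the difference.

\begin{prop}\label{p:embed}
Let $G\ne0$ be stable and scalar, of order at most $k$ and of relative degree at least two. Then $\mu_p(k)\ge\frac12\gamma_p(G)/\|G\|_\Hinf$ for $1\le p<\infty$, and $\mu_1(k)\ge\gamma_1(G)/\|G\|_\Hinf$.
\end{prop}
\begin{pf}
In a minimal realisation $G(s)=c^*(sI-F_0)^{-1}b$ we have $c^*b=0$. We can therefore choose coordinates with $b=(1,0,\dots,0)^*$ and $c=(0,\dots,0,1)^*$. For $\sigma>1$ put $T=\operatorname{diag}\{1,\sqrt\sigma,\dots,\sqrt\sigma,\sigma\}$ and $F=\sigma TF_0T^{-1}$, so that
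\[
(sI-F)^{-1}=\sigma^{-1}T\bigl((s/\sigma)I-F_0\bigr)^{-1}T^{-1}.
\]
The lower left entry is $G(s/\sigma)$, which has the same gains as $G$. All other entries are $O(\sigma^{-1/2})$ in the $\Hinf$ norm. Hence $\|(sI-F)^{-1}\|_\Hinf\to\|G\|_\Hinf$ as $\sigma\to\infty$.

Let $\mu<\frac12\gamma_p(G)/\|G\|_\Hinf$, and pick $a>0$ with $a\gamma_p(G)>2$ and $a\mu\|G\|_\Hinf<1$. Form the ring~\eqref{e:ring} from $F$, $ab$ and $c$. For large $\sigma$, the matrix $\cM^\alpha_\mu(A)$ has negative row sums and so is Hurwitz. By Proposition~\ref{p:ring}, $A$ is not $(\alpha,p)$-stable. For $p=1$ the same argument works with $2$ replaced by $1$.
\end{pf}

We can now state the main result.

\begin{thm}\label{t:main}
There is an absolute constant $C$ such that, for all $k\ge1$ and $1\le p\le\infty$,
\[
C^{-1}\bigl(k\min\{k,\bar p\}\bigr)^{|1/p-1/2|}\le\mu_p(k)\le\bigl(Ck\min\{k,\bar p\}\bigr)^{|1/p-1/2|}.
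\]
Moreover, $2k-3\le\mu_1(k)=\mu_\infty(k)\le2k$.
\end{thm}
\begin{pf}
By duality let $p\le2$. Let $\mu=(C\Lambda_p(k))^\theta$ with $C$ from Theorem~\ref{t:gain}, and suppose that $\cM^\alpha_\mu(A)d<0$ for some $d>0$. By that theorem,
\begin{equation}\label{e:K}
K_{ij}\le\mu\|(sI-A_{ii})^{-1}A_{ij}\|_\Hinf\le\mu\|(sI-A_{ii})^{-1}\|_\Hinf\|A_{ij}\|\qquad(i\ne j).
\end{equation}
Thus $Kd<d$, and Proposition~\ref{p:suff} applies. For $p=1$, Proposition~\ref{p:normal} allows $\mu=2k$. This proves both upper bounds.

The lower bounds are trivial for $k=1$, so let $k\ge2$. Take $G$ of order at most $k-1$ from Proposition~\ref{p:lower} and multiply it by $L/(s+L)$, $L>0$. This does not increase the $\Hinf$ norm, and as $L\to\infty$ the impulse response tends to that of $G$ in $L_1$. Proposition~\ref{p:embed} gives $\mu_p(k)\gtrsim\Lambda_p(k-1)^\theta\ge\frac12\Lambda_p(k)^\theta$.

For $p=1$ we use an all-pass system with widely separated poles, as in~\cite{boyd}. Let $m=k-2$, $a_j=\rho^j$ with $\rho>1$, and $\Theta(s)=\prod_{j=1}^m(a_j-s)/(a_j+s)$. Its feedthrough term is $(-1)^m$, and the rest of its impulse response is
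\[
h(t)=\sum_{j=1}^m\beta_ja_j\ee^{-a_jt},\qquad \beta_j=2\prod_{l\ne j}\frac{a_l+a_j}{a_l-a_j}.
\]
As $\rho\to\infty$ we have $|\beta_j|\to2$, and the mass of $a_j\ee^{-a_jt}$ in $(\rho^{-j-1/2},\rho^{-j+1/2})$ tends to one. These intervals are disjoint, so $\|h\|_{L_1}\to2m$. The system $L^2\Theta(s)/(s+L)^2$ has order at most $k$, relative degree two and $\Hinf$ norm one. Its $L_1$ gain, which is the $L_1$ norm of its impulse response, tends to $1+\|h\|_{L_1}$ as $L\to\infty$. Proposition~\ref{p:embed} gives $\mu_1(k)\ge2m+1=2k-3$.
\end{pf}

\begin{rem}
The comparison matrix of~\cite{szp20}, defined for Hurwitz $A_{ii}$, has diagonal entries $-1$ and off-diagonal entries $\|(sI-A_{ii})^{-1}A_{ij}\|_\Hinf$. Theorem~\ref{t:main} also holds for the margin defined from this matrix. The upper bounds use only the first inequality in~\eqref{e:K}, and by the second one the rings used for the lower bounds satisfy the refined condition as well.
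\end{rem}

\section{Examples}\label{s:ex}
\emph{Example 1.} Sum- and max-separable norms can be lost already for $\alpha=\{2,2,2\}$. Consider the ring~\eqref{e:ring} with
\[
F=\begin{pmatrix}-1&100\\-1&-1\end{pmatrix},\qquad b=\begin{pmatrix}0\\1/6\end{pmatrix},\qquad c=\begin{pmatrix}1\\0\end{pmatrix}.
\]
With $z=\omega^2-99$ we have $\|(\imath\omega I-F)^{-1}\|_F^2=(2z+10201)/(z^2+400)\le26$. Since $\sqrt{26}<6$, the matrix $\cM^\alpha(A)$ is Hurwitz, and by~\cite{szp17} there is a block-diagonal quadratic Lyapunov function. However, $c^*\ee^{Ft}b=\frac53\ee^{-t}\sin10t$ has $L_1$ norm
\[
\frac{50}{303}\coth\frac\pi{20}>\frac{1000}{303\pi}>1 ,
\]
so $A$ is not $(\alpha,1)$-stable by Proposition~\ref{p:ring}. After reordering its blocks, $A^*$ is a ring with the same scalar transfer function. Hence $A$ is not $(\alpha,\infty)$-stable either.

\emph{Example 2.} No margin is needed if the diagonal blocks are normal. If $A_{ii}$ is normal with spectral abscissa $-a<0$, then $\int_0^\infty\|\ee^{A_{ii}t}\|\,dt=1/a=\|(sI-A_{ii})^{-1}\|_\Hinf$. By Proposition~\ref{p:suff} and duality, a Hurwitz $\cM^\alpha(A)$ then implies $(\alpha,p)$-stability for every $p$. In particular $\mu_p(1)=1$, which is the classical scalar result.

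\emph{Example 3.} The margin also gives disturbance bounds. Let the blocks have size at most $k$, and let $\cM^\alpha_\mu(A)$ be Hurwitz for $\mu=(C\Lambda_p(k))^\theta$, with $C$ from Theorem~\ref{t:gain}. Consider $\dot x=Ax+w$ with $x(0)=0$ and $w\in L_p$. Collect the norms $\|x_i\|_{L_p}$ and $\|w_i\|_{L_p}$ in vectors $\hat x$ and $\hat w$; the former are finite since $A$ is Hurwitz. Applying Theorem~\ref{t:gain} to each resolvent gives $-\cM^\alpha_\mu(A)\hat x\le\mu\hat w$. Hence
\[
\hat x\le-\mu\,\cM^\alpha_\mu(A)^{-1}\hat w ,
\]
an $L_p$ estimate for each subsystem in terms of $\Hinf$ and spectral norms only.

\section{Conclusion}\label{s:con}
Block diagonal dominance based on the $\Hinf$ norm gives separable Lyapunov norms of every exponent, provided that it holds with a margin depending only on the exponent and the block size. We determined the worst-case margin up to absolute constants, and up to an additive constant for sum- and max-separable norms. The quadratic case is the only one in which it stays bounded as the blocks grow. We have not optimised the constants, and the local norms are given as value functions, with no claim that they can be computed efficiently. Finding tractable approximations of these norms, and the exact value of $\mu_1(k)$, is left for future work.

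\section*{Appendix}
\begin{pf}[Proof of Proposition~\ref{p:interp}]
We follow the proof of the Marcinkiewicz interpolation theorem, but with widely spaced levels. By density, let $u$ be bounded with compact support, and put $y=Gu$. Let $R=\ee^{1/(p-1)}$, so that
\[
R^{p-1}=\ee,\qquad R^{p-2}\le1/\ee,\qquad 1+\log R=p' .
\]
For $j\in\mathbb Z$ put $f_j=u\one_{\{|u|>R^j\}}$, $v_j=u-f_j$, $\lambda_j=R^j/\sqrt{kp'}$ and $T_j=\{\lambda_j<|y|\le\lambda_{j+1}\}$. Fix $j$ and let $a=\lambda_j/\sqrt k$. We bound the integral of $|y|$ over four parts of $T_j$.

On the part where $|Gv_j|\ge|y|/2$ we have $|y|\le4|Gv_j|^2/\lambda_j$, so the integral is at most $4\|v_j\|_{L_2}^2/\lambda_j$. On the remainder, which is empty if $f_j=0$, we have $|y|\le2|Gf_j|$. We divide it according to the size of $Mf_j$.
\begin{itemize}
\item Where $Mf_j\le a$, we have $|y|\le(4a/\lambda_j)|Gf_j|^2/Mf_j$. By~\eqref{e:weighted} the integral is $\lesssim\sqrt k\,\|f_j\|_{L_1}$.
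\item Where $Mf_j>Ra$, we use $|y|\le R\lambda_j$. By~\eqref{e:weak} the integral is at most $2\sqrt k\,\|f_j\|_{L_1}$.
\item Where $a<Mf_j\le Ra$, the integral of $Mf_j$ is at most $2(1+\log R)\|f_j\|_{L_1}$ by~\eqref{e:weak}. By the Cauchy--Schwarz inequality and~\eqref{e:weighted}, the integral of $|y|$ is $\lesssim\sqrt{kp'}\,\|f_j\|_{L_1}$.
\end{itemize}
As $|y|^p\le\ee\lambda_j^{p-1}|y|$ on $T_j$, summation gives
\begin{align*}
\|y\|_{L_p}^p&\lesssim\sum_j\Bigl(\lambda_j^{p-2}\|v_j\|_{L_2}^2+\lambda_j^{p-1}\sqrt{kp'}\,\|f_j\|_{L_1}\Bigr)\\
&=(kp')^{1-p/2}\int_{\{u\ne0\}}\Bigl(|u|^2\sum_{R^j\ge|u|}R^{j(p-2)}+|u|\sum_{R^j<|u|}R^{j(p-1)}\Bigr)dt .
\end{align*}
Both geometric series have ratio at most $1/\ee$, so the integrand is $\lesssim|u|^p$. Taking $p$th roots proves the claim.
\end{pf}

\begin{pf}[Proof of Proposition~\ref{p:lower}]
Let $m=\lfloor\min\{k,p'\}\rfloor$ and $N=\lfloor(k/m-1)/2\rfloor$. Then $(2N+1)m\le k$, $N+1\ge k/(3m)$ and $km\ge\Lambda_p(k)/2$.

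\emph{Time scales.} Put $a_j=100^j$ and $G_0(s)=\sum_{j=1}^m(-1)^ja_j/(s+a_j)$. At $s=\imath\omega$, a term with $a_j\le|\omega|$ has modulus at most $a_j/|\omega|$, and a term with $a_j>|\omega|$ differs from $(-1)^j$ by at most $|\omega|/a_j$. Hence $\|G_0\|_\Hinf\le4$.

The step response of $G_0$ is $S(t)=\sum_j(-1)^j(1-\ee^{-a_jt})$. Let $t_l=100^{-l}/10$ for $0\le l\le m$. For $t\in[t_l/2,t_l]$,
\[
\Bigl|S(t)-\sum_{j>l}(-1)^j\Bigr|\le\sum_{j\le l}a_jt_l+\sum_{j>l}\ee^{-a_jt_l/2}<\frac14 .
\]
Let $\delta=t_m/2$, $u_0=\delta^{-1}\one_{[0,\delta]}$ and $y_0=G_0u_0$. Then $\int_0^{t_l}y_0$ is the average of $S$ over $[t_l-\delta,t_l]\subset[t_l/2,t_l]$. Consecutive values of these integrals thus differ by at least $1/2$. Using also $m\le p'$ and $p'\ge2$, we get
\begin{equation}\label{e:base}
\int_0^1|y_0|\ge m/2,\qquad \|u_0\|_{L_p}=(20\cdot100^m)^{1/p'}\le500 .
\end{equation}

\emph{Frequencies.} Write $\langle\cdot\rangle$ for the mean over a period. Let $\phi(x)=\sum_{|j|\le N}\phi_j\ee^{\imath jx}$, with $\phi_j=1-|j|/(N+1)$, be the Fej\'er kernel. As $0\le\phi\le N+1$ and $\langle\phi\rangle=1$, we have $\langle\phi^p\rangle^{1/p}\le(N+1)^{1/p'}$. For signs $\epsilon_j=\epsilon_{-j}$ put $\psi(x)=\sum_{|j|\le N}\epsilon_j\phi_j\ee^{\imath jx}$. If $\epsilon_0,\dots,\epsilon_N$ are independent and uniform, then the Khintchine and Cauchy--Schwarz inequalities give
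\[
\mathbb E|\psi(x)|\gtrsim(N+1)^{-1/2}\sum_{j=0}^N\phi_j|\cos jx| .
\]
Averaging in $x$, we can fix the signs so that $\langle|\psi|\rangle\gtrsim\sqrt{N+1}$.

For large $\omega>0$ define
\[
G(s)=\sum_{|j|\le N}\epsilon_jG_0(s-\imath j\omega),\qquad u(t)=u_0(t)\phi(\omega t).
\]
The system $G$ is real, stable and strictly proper, of order at most $k$. Since $G_0$ vanishes at infinity, $\|G\|_\Hinf\le5$ for large $\omega$. With $h_0$ the impulse response of $G_0$,
\[
(Gu)(t)=\sum_{j,l}\epsilon_j\phi_l\,\ee^{\imath j\omega t}\int_0^th_0(t-\tau)u_0(\tau)\ee^{\imath(l-j)\omega\tau}d\tau .
\]
The terms with $j=l$ add up to $y_0(t)\psi(\omega t)$. The others are bounded uniformly in $\omega$ and, by the Riemann--Lebesgue lemma, tend to zero for each $t$ as $\omega\to\infty$. Averaging over the fast oscillation, we obtain
\[
\int_0^1|Gu|\to\langle|\psi|\rangle\int_0^1|y_0|,\qquad \|u\|_{L_p}\to\langle\phi^p\rangle^{1/p}\|u_0\|_{L_p}.
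\]
Now $\|Gu\|_{L_p}\ge\int_0^1|Gu|$ and $1/2-1/p'=\theta\le1/2$. For large $\omega$, the bounds~\eqref{e:base} therefore give
\[
\gamma_p(G)\gtrsim m(N+1)^\theta\ge\bigl(m^2(N+1)\bigr)^\theta\ge\bigl(\Lambda_p(k)/6\bigr)^\theta ,
\]
as required.
\end{pf}
\end{document}
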